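# On the Tractability of Linear Bandits with Adaptive Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits in which each round offers a menu of at most $K$ actions in $\mathbb R^d$, chosen by an adversary who sees the whole history. Jin (2026) recently determined the minimax regret of this problem. Up to logarithmic factors, it is $K^{1/4}\sqrt{dT}$ for $K\le d$, and $d^{3/4}(\log K)^{1/4}\sqrt T$ for larger menus with $\log K=O(d)$. That work left open whether these rates can be attained in polynomial time. The best bound known for an efficient algorithm was $\tilde O(\min\{\sqrt{KdT},\,d\sqrt T\})$.

We show that they can. Our algorithm attains both rates with high probability, up to logarithmic factors, and uses an amortized $\tilde O((K+d)d^2)$ operations per round. It checks a least-squares estimate against past menus by replaying the data backwards, and each failed check becomes one more least-squares observation. Only $\tilde O(d)$ checks fail over the entire horizon.

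The analysis is dimension-free. For kernel bandits with adaptive menus of polynomial size and information gain $\gamma_T$, it improves the standard regret bound from $\tilde O(\gamma_T\sqrt T)$ to $\tilde O(\gamma_T^{3/4}\sqrt T)$.

## 1 Introduction

The linear contextual bandit (Abe and Long, 1999; Auer, 2002) is a basic model of decision making with side information. In each of $T$ rounds, a learner picks one of at most $K$ vectors in $\mathbb R^d$ and receives a noisy reward whose mean is an unknown linear function of that vector. When these *menus* are fixed in advance, the problem is well understood. The optimal regret is $\sqrt{dT\log K}$ up to logarithmic factors, and efficient algorithms attain it (Auer, 2002; Chu et al., 2011; Li et al., 2019).

Menus, however, often react to the past. Stock depends on earlier sales, and the system that proposes candidates is retrained on earlier clicks. The independence behind the $\sqrt{dT\log K}$ bound is then lost. Two efficient methods survive: LinUCB has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011), and SquareCB has regret $\tilde O(\sqrt{KdT})$ (Foster and Rakhlin, 2020).

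Jin (2026) showed that neither bound is optimal. For $\log K=O(d)$ and large horizons, the minimax regret against adaptive menus is

$$\sqrt{dT}\,\big(\min\{K,d\}\log K\big)^{1/4}\tag{1}$$

up to factors logarithmic in $d$ and $T$. That upper bound does not come with a polynomial-time algorithm, and Jin poses the following question:

<center><i>Can the minimax regret against adaptive menus be attained in polynomial time?</i></center>

We answer it affirmatively (Theorem 5). Our algorithm attains (1) with high probability, up to factors logarithmic in $T$. For $K\ge d$, its total running time is within a logarithmic factor of the $O(TKd^2)$ time of LinUCB. For menus of size between $d$ and $\mathrm{poly}(d)$, it reduces the best efficient regret bound from $\tilde O(d\sqrt T)$ to $\tilde O(d^{3/4}\sqrt T)$.

The difficulty is that the adversary can include an action aligned with the learner's current estimation error. It cannot align that action with noise that has not yet been drawn, so data collected *after* a menu is offered can be used to check an estimate on that menu. We run such checks by gradient descent over the data in reverse order. A check comes too late to help in the round it concerns. We show, however, that the estimates cannot move much in total, and this converts accuracy in hindsight into accuracy at the time of play.

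Finally, the argument uses the dimension only through two spectral quantities. It therefore extends to reproducing kernel Hilbert spaces, where it improves the dependence on the information gain (Theorem 10).

### 1.1 Related work

The closest work is Jin (2026), to which the rate (1) and its lower bounds are due. We use those lower bounds only to conclude that our rates are optimal, and none of our proofs depends on them. Jin also asks for good empirical performance, which we do not study. Among other efficient methods, Thompson sampling has regret $\tilde O(d\sqrt{T\log K})$ against adaptive menus (Agrawal and Goyal, 2013). Simply narrowing the usual confidence intervals is not an option, since their extra factor of $\sqrt d$ is in general necessary for adaptively collected data (Khamaru et al., 2021; Lattimore, 2023).

Several of our components have earlier sources. The exploration rule combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with an optimal design on reweighted actions, as in Zhu et al. (2022). We compute the design by the averaging method of Cohen et al. (2019). Fitting least squares to online predictions is due to Abbasi-Yadkori et al. (2012).

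The backward pass is a preconditioned form of the decorrelation method of Deshpande et al. (2018), and is related to reverse experience replay (Kowshik et al., 2021). Correcting a predictor until no test rejects it is familiar from multicalibration (Hébert-Johnson et al., 2018). Our contribution is to use these backward passes as tests on past menus, and to show that the delay before a test becomes available costs little (Lemmas 8 and 9).

## 2 Regret against adaptive menus

Fix $T\ge3$, $K\ge2$ and $\delta\in(0,1/5)$. There is an unknown parameter $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. In round $t=1,\dots,T$, the adversary reveals a nonempty menu $A_t$ of at most $K$ vectors of norm at most $1$. The menu may depend on $\theta$ and on everything that happened in earlier rounds, including the learner's random choices. The learner picks $a_t\in A_t$ and observes

$$y_t=\langle a_t,\theta\rangle+\varepsilon_t .$$

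The noise is $1$-sub-Gaussian: conditionally on the past, $A_t$ and $a_t$, we have $\mathbb E\,e^{s\varepsilon_t}\le e^{s^2/2}$ for all real $s$. The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_{a\in A_t}\langle a-a_t,\theta\rangle .$$

We write $\mathbb E_t$ for expectation conditional on the past and on $A_t$, and $\|v\|_M^2=v^\top Mv$. Running time counts operations on real numbers. The dimension enters our regret analysis only through the following definition.

**Definition 1 (Admissible pair).** A pair of numbers $D\ge1$ and $\Gamma\ge\sqrt D\log(T/\delta)$ is *admissible* if the following always holds. For every distribution $p$ on $A_1\cup\dots\cup A_T$, the matrix $M=\mathbb E_{a\sim p}\,aa^\top$ satisfies

1. $\log\det(I+TM/\Gamma)\le\Gamma$;
2. $\operatorname{tr}\big(M(M+I/T)^{-1}\big)\le D$, if $p$ is supported on a single menu.

The pair $D=\min\{K,d\}$, $\Gamma=d\log(T/\delta)$ is always admissible. Indeed, the log-determinant is at most $d\log(1+T)$, and the trace is at most the rank of $M$.

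## 3 Minimax regret is attainable in polynomial time

In this section we describe the algorithm and prove the main theorem. Given an admissible pair $(D,\Gamma)$, set

$$\Lambda=\log\frac{KT}{\delta},\qquad \eta=\sqrt{D/\Lambda},\qquad \lambda=64\Gamma,\qquad \tau=3\sqrt\Lambda,\qquad L=\lceil\log_2T\rceil,$$

$$W=(L+1)\sqrt\Gamma\,(D\Lambda)^{1/4},\qquad \rho=W/\sqrt T .$$

We use the matrices

$$V_t=\lambda I+\sum_{j<t}a_ja_j^\top,\qquad C_t=\eta V_t^{-1},\qquad P_t=a_ta_t^\top+I/T .$$

Since $\eta\le\sqrt D\le\Gamma$, we have $C_{t+1}\preceq C_t\preceq(\eta/\lambda)I\preceq I/64$. Also $P_t\preceq2I$.

**Exploration.** In round $t$ the learner holds an estimate $m_t$. Let $b_t$ maximize $\langle a,m_t\rangle$ over $A_t$. For $a\in A_t$ define

$$g_t(a)=\langle b_t-a,m_t\rangle,\qquad \pi_t(a)=\frac{\rho}{\rho+g_t(a)},\qquad x_t(a)=\sqrt{\pi_t(a)}\;a .$$

Let $X_t=\{x_t(a):a\in A_t\}$ be the reweighted menu. Let $w_t=\max_{a\in A_t}\|x_t(a)\|_{C_t}$, and let $\bar a_t$ attain this maximum. We need the following lemma. Its proof, like those of the other lemmas in this section, is in Appendix A.

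**Lemma 2 (Design).** *In $O((K+d)d^2\log K)$ operations one can compute a distribution $p_t$ on $A_t$ such that $N_t=I/T+\sum_ap_t(a)x_t(a)x_t(a)^\top$ satisfies $\|x\|^2_{N_t^{-1}}\le2D$ for all $x\in X_t$.*

**Checking an estimate.** To check a vector $m$, we start gradient descent at $m$ and process the rounds from newest to oldest. If $m=\theta$, the iterate is driven only by noise and regularization, so it should move little.

**Definition 3 (Replay).** For $m\in\mathbb R^d$ and $r\le T+1$, let $Z_{r,r}(m)=0$. For $t=r-1,r-2,\dots,1$, let

$$Z_{t,r}(m)=Z_{t+1,r}(m)+C_t\Big(y_ta_t-P_t\big(m+Z_{t+1,r}(m)\big)\Big).$$

Thus $Z_{t,r}(m)$ is the displacement of the iterate once it has processed round $t$. Put $B_{t,j}=(I-C_tP_t)\cdots(I-C_{j-1}P_{j-1})$, with $B_{t,t}=I$. Unrolling the recursion gives

$$Z_{t,r}(m)=\sum_{j=t}^{r-1}B_{t,j}C_j(y_ja_j-P_jm).\tag{2}$$

Since $B_{t,j}C_jP_j=B_{t,j}-B_{t,j+1}$, it follows that

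$$Z_{t,r}(m)-Z_{t,r}(m')=(I-B_{t,r})(m'-m).\tag{3}$$

**Definition 4 (Blocks and tests).** For $l=0,\dots,L$, the *blocks of level $l$* are the nonempty sets $\{k2^l+1,\dots,(k+1)2^l\}\cap\{1,\dots,T\}$ with integer $k\ge0$. Blocks of different levels are regarded as distinct. For a block $J$, let $r(J)=1+\max J$. If $J$ has level $l<L$, let $J^+$ be the block of level $l+1$ containing it. The block $J$ is *due* at time $r(J)$, and also at time $r(J^+)$ if $J^+$ exists.

Each $s\in J$ and $x\in X_s$ give a *test* of $J$, namely the affine function

$$f(m)=\langle x,Z_{s,r(J)}(m)\rangle .$$

Its *width* is $w_s$. A vector $m$ *passes* the test if $|f(m)|\le2\tau w_s$.

A single replay of $J$ evaluates all of its tests at a given $m$. It uses only rounds before $r(J)$.

**Algorithm 1.** Initialize the quadratic function $F(m)=\lambda\|m\|^2$. For $t=1,\dots,T$:

1. Let $m_t$ be the minimizer of $F$. Observe $A_t$ and compute $b_t,\pi_t,X_t,w_t,\bar a_t$ and $p_t$.
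2. With probability $1/2$ draw a candidate $a$ from $p_t$, and otherwise take $a=\bar a_t$. Play $a_t=a$ with probability $\pi_t(a)$, and $a_t=b_t$ otherwise. Observe $y_t$.
3. Add $(\langle a_t,m\rangle-\hat y_t)^2$ to $F(m)$, where $\hat y_t=\big\langle a_t,V_t^{-1}\sum_{j<t}y_ja_j\big\rangle$ is the ridge prediction.
4. While the minimizer of $F$ fails some test $f$, of width $w$, of a block due at time $t+1$, add the *patch* $\eta f(m)^2/(4w^2)$ to $F(m)$. Stop patching permanently if the total number of patches reaches $3\lambda$.

A test of width $0$ is identically zero and never fails, so step 4 is well defined. We write $m_{T+1}$ for the final minimizer of $F$.

**Theorem 5 (Efficient minimax regret).** *There is an absolute constant $c$ such that, for every admissible pair $(D,\Gamma)$, Algorithm 1 satisfies with probability at least $1-5\delta$*

$$\mathrm{Regret}(T)\le c\,\log T\cdot\sqrt{\Gamma T}\,\Big(D\log\frac{KT}{\delta}\Big)^{1/4}.$$

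*In particular, with $D=\min\{K,d\}$ and $\Gamma=d\log(T/\delta)$, against every adaptive adversary,*

$$\mathrm{Regret}(T)\le c\,\sqrt{dT}\,\Big(\min\{K,d\}\log\frac{KT}{\delta}\Big)^{1/4}\log^{3/2}\frac T\delta$$

*with probability at least $1-5\delta$. With this choice the algorithm always performs $O\big(T(K+d)d^2\log(KT/\delta)\big)$ operations in total.*

**Remark 6.** The regret is never more than $2T$, so taking $\delta=1/(5T)$ gives the same rate in expectation. The exponent $1/4$ comes from the step size $\eta$. Noise in the replay contributes about $\eta\Lambda\Gamma$ to the cumulative squared estimation error. The error that the replay is too slow to detect contributes about $D\Gamma/\eta$. Our choice of $\eta$ balances the two, and the regret is the square root of $T$ times their sum.

**Proof of Theorem 5.** We show that $\mathrm{Regret}(T)=O(W\sqrt T)$. If $\rho>1$, then $2T<2W\sqrt T$, so we may assume $\rho\le1$.

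Each action $a$ is proposed and accepted with probability $\frac12\big(p_t(a)+\mathbf 1\{a=\bar a_t\}\big)\pi_t(a)$. Hence $\mathbb E_tP_t\succeq N_t/2$ and $\mathbb E_ta_ta_t^\top\succeq\frac12x_t(\bar a_t)x_t(\bar a_t)^\top$. Moreover $\pi_t(a)g_t(a)\le\rho$ and $g_t(b_t)=0$. Therefore

$$\mathbb E_t\,g_t(a_t)\le\rho,\qquad w_t^2\le2\eta\,\mathbb E_t\|a_t\|^2_{V_t^{-1}},\qquad \|x\|^2_{(\mathbb E_tP_t)^{-1}}\le4D\quad\text{for all }x\in X_t.\tag{4}$$

**From regret to estimation error.** Let $e_t=\max_{x\in X_t}|\langle x,\theta-m_t\rangle|$. Choose $x_t^\star\in X_t\cup(-X_t)$ with $\langle x_t^\star,\theta-m_t\rangle=e_t$, and put

$$c_t=\min\{e_t,2\},\qquad \mathrm{Err}=\sum_{t=1}^Tc_t^2 .$$

Both $x_t^\star$ and $c_t$ are determined before $a_t$ is drawn. For every $a\in A_t$, the AM–GM inequality gives

$$|\langle a,\theta-m_t\rangle|\le e_t\sqrt{1+g_t(a)/\rho}\le\rho+g_t(a)+\frac{e_t^2}{4\rho}.$$

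Apply this to $a_t$ and to an optimal action $a_t^\star$. Since $\langle a_t^\star-a_t,m_t\rangle=g_t(a_t)-g_t(a_t^\star)$, we get

$$\langle a_t^\star-a_t,\theta\rangle\le2g_t(a_t)+2\rho+\frac{e_t^2}{2\rho}.$$

The left side lies in $[0,2]$ and $\rho\le1$, so the inequality remains true with $c_t$ in place of $e_t$. By (4), the conditional expected regret of round $t$ is then at most $4\rho+c_t^2/(2\rho)$. Lemma 11(b) in Appendix C gives, with probability at least $1-\delta$,

$$\mathrm{Regret}(T)\le8\rho T+\mathrm{Err}/\rho+2\log(1/\delta).\tag{5}$$

It remains to show that $\mathrm{Err}=O(W^2)$.

**The tests are valid and narrow.** The weight that (2) puts on $y_j$ is fixed before $\varepsilon_j$ is drawn. This yields the following bound, in which the dimension does not appear.

**Lemma 7.** *With probability at least $1-\delta$, every test $f$, of width $w$, satisfies $|f(\theta)|\le\tau w$.*

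To bound the widths, let $u_t=\|a_t\|^2_{V_t^{-1}}\in[0,1]$. Applying Definition 1 to the empirical distribution of $a_1,\dots,a_T$,

$$\sum_{t=1}^T\log(1+u_t)=\log\det(V_{T+1}/\lambda)\le\Gamma.\tag{6}$$

Hence $\sum_tu_t\le2\Gamma$. By Lemma 11(a), with probability at least $1-\delta$ we have $\sum_t\mathbb E_tu_t\le4\Gamma+2\log(1/\delta)\le6\Gamma$. On this event, (4) gives

$$\sum_{t=1}^Tw_t^2\le12\eta\Gamma.\tag{7}$$

**The estimates move little.** For a block $J$ of level below $L$, let $\Delta_J=m_{r(J^+)}-m_{r(J)}$. For the single block $J$ of level $L$, let $\Delta_J=\theta-m_{T+1}$. Summing over the $L+1$ blocks that contain $t$,

$$\theta-m_t=(m_{t+1}-m_t)+\sum_{J\ni t}\Delta_J.\tag{8}$$

**Lemma 8.** *With probability at least $1-2\delta$, the conclusion of Lemma 7 holds together with the following.*

1. *The limit on patches is never reached. Hence each $m_r$ passes all tests of all blocks due at time $r$.*
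2. *$\sum_t\|m_{t+1}-m_t\|^2\le12$.*
3. *For each level, the sum of $\|\Delta_J\|^2_{V_{r(J)}}$ over its blocks is at most $12\lambda$.*

On this event, $\Delta_J$ is the difference of two vectors that both pass every test of $J$. By (3), for every $t\in J$,

$$\langle x_t^\star,\Delta_J\rangle\le4\tau w_t+\big\langle B_{t,r(J)}^\top x_t^\star,\;\Delta_J\big\rangle.\tag{9}$$

**What the tests miss.** The last term in (9) is the part of $\Delta_J$ that the replay does not detect. It can be large in a single round, so we bound it over a whole block. Define

$$q_J=\sum_{t\in J}c_tB_{t,r(J)}^\top x_t^\star .$$

Each round adds a vector to this sum and also explores in the direction of that vector. The exploration contracts the sum, and the result is that it grows only like a sum of orthogonal vectors.

**Lemma 9.** *With probability at least $1-\delta$, every block $J$ satisfies*

$$\|q_J\|^2_{C_{r(J)}}\le32D\sum_{t\in J}c_t^2+\frac{16D}{T}.$$

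**Combining the bounds.** With probability at least $1-5\delta$, inequalities (5) and (7) and the conclusions of Lemmas 8 and 9 all hold. Since $c_t^2\le c_t\langle x_t^\star,\theta-m_t\rangle$ and $\|x_t^\star\|\le1$, (8) and (9) give

$$\mathrm{Err}\le\sum_tc_t\|m_{t+1}-m_t\|+4\tau(L+1)\sum_tc_tw_t+\sum_J\langle q_J,\Delta_J\rangle .$$

We have $\langle q_J,\Delta_J\rangle\le\|q_J\|_{C_{r(J)}}\|\Delta_J\|_{V_{r(J)}}/\sqrt\eta$. Within one level, Lemma 9 gives $\sum_J\|q_J\|^2_{C_{r(J)}}\le32D(\mathrm{Err}+1)$. Apply Cauchy–Schwarz to the first two sums, and to each level of the third:

$$\mathrm{Err}\le\sqrt{12\,\mathrm{Err}}+(L+1)\left(4\tau\sqrt{12\eta\Gamma\,\mathrm{Err}}+\sqrt{32D(\mathrm{Err}+1)\cdot12\lambda/\eta}\right).$$

Now $\eta\Lambda=D/\eta=\sqrt{D\Lambda}$ and $W\ge3$, so the right side is at most $200W\sqrt{\mathrm{Err}+1}$. Thus $\mathrm{Err}\le(201W)^2$. Also $\log(1/\delta)\le\Gamma\le W^2\le W\sqrt T$. Substituting into (5) gives $\mathrm{Regret}(T)=O(W\sqrt T)$.

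**Running time.** Steps 1–3 take $O((K+d)d^2\log K)$ operations per round. We store $a_t,y_t,C_t,X_t$ and $w_t$ for every round. Replaying a block $J$ and evaluating its tests then takes $O(|J|(K+d)d)$ operations. Each block is due at most twice, so the first passes of step 4 cost $O(TL(K+d)d)$ in total.

At any one time at most two blocks per level are due, and their lengths sum to $O(T)$. A patch requires the gradient $(B_{s,r(J)}-I)^\top x$ of the failed test, a rank-one update of $F$, and one more pass over the due blocks. Together these cost $O(T(K+d)d)$. There are $O(\lambda)=O(d\log(T/\delta))$ patches, which gives the stated bound. ∎

## 4 Dimension vs. information gain

We now turn to kernel bandits. Let $k$ be a positive semidefinite kernel with $k(z,z)\le1$, and let the mean reward be a function of norm at most $1$ in its reproducing kernel Hilbert space. Each menu consists of at most $K$ points of the domain, chosen adaptively. The *information gain* (Srinivas et al., 2010) is

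$$\gamma_n=\sup_{z_1,\dots,z_n}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j\le n}\big).$$

For menus of polynomial size that are fixed in advance, regret $\tilde O(\sqrt{\gamma_TT})$ is attainable (Valko et al., 2013). For adaptive menus, the standard analysis of upper confidence bounds gives $\tilde O(\gamma_T\sqrt T)$ (Chowdhury and Gopalan, 2017). When $\gamma_n=O(n^\alpha)$, tuning its regularizer gives $\tilde O\big(T^{\frac12+\frac{\alpha}{1+\alpha}}\big)$ (Whitehouse et al., 2023).

The next theorem improves both adaptive bounds for menus of polynomial size. In it, $\tilde O$ hides factors polylogarithmic in $T/\delta$, and the learner is given the relevant bound on the information gain.

**Theorem 10 (Kernel bandits with adaptive menus).** *Algorithm 1 can be run with $\mathrm{poly}(K,T,\log(1/\delta))$ operations and kernel evaluations. For suitable $(D,\Gamma)$, it attains either of the following with probability at least $1-5\delta$.*

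1. *With $\bar\gamma=1+\gamma_T$,*
$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{\bar\gamma T}\,\big(\min\{K,\bar\gamma\}\log K\big)^{1/4}\Big).$$
2. *If $\gamma_n=O(n^\alpha)$ for some $\alpha\in(0,1)$,*
$$\mathrm{Regret}(T)=\tilde O\Big(T^{\frac12+\frac{\alpha}{2(1+\alpha)}+\frac\alpha4}(\log K)^{1/4}\Big).$$

The linear kernel has $\gamma_T=O(d\log T)$. Hence (1) shows that the first bound cannot be improved for general kernels by more than logarithmic factors. The exponent in the second bound is below $\frac12+\frac{\alpha}{1+\alpha}$ for every $\alpha\in(0,1)$, but we do not claim that it is optimal. The proof amounts to finding admissible pairs, and is given in Appendix B.

## 5 Conclusion

We have shown that the minimax regret of linear bandits with adaptive finite menus is attainable, up to logarithmic factors, in time nearly linear in the horizon and the menu size. The same algorithm improves the standard bounds for kernel bandits with adaptive menus.

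Our algorithm stores all past menus, and we do not know whether memory polynomial in $d$, $K$ and $\log T$ suffices. We also do not know whether one algorithm can attain (1) against adaptive menus and $\tilde O(\sqrt{dT\log K})$ against menus fixed in advance. Finally, our constants were chosen to simplify the proof, and a practical version would need to tune them.

## Appendix A. Missing proofs of Section 3

We first record an inequality used in three of the proofs. Since $C_j\preceq I/64$ and $P_j\preceq2I$, we have $P_jC_jP_j\preceq P_j$. Together with $C_{j+1}\preceq C_j$, this gives, for every vector $v$,

$$\|(I-P_jC_j)v\|^2_{C_{j+1}}\le\|v\|^2_{C_j}-2\|C_jv\|^2_{P_j}+\|C_jv\|^2_{P_jC_jP_j}\le\|v\|^2_{C_j}-\|C_jv\|^2_{P_j}.\tag{10}$$

Let $x\in X_s$ and $v_j=B_{s,j}^\top x$, so that $v_{j+1}=(I-P_jC_j)v_j$. Summing (10) gives

$$\|v_r\|^2_{C_r}+\sum_{j=s}^{r-1}\Big(\langle a_j,C_jv_j\rangle^2+\frac1T\|C_jv_j\|^2\Big)\le\|x\|^2_{C_s}\le w_s^2.\tag{11}$$

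### A.1 Proof of Lemma 2

List the reweighted actions as $x_1,\dots,x_k$, where $k\le K$. For a nonnegative weight vector $p$, let

$$N(p)=I/T+\sum_ip_ix_ix_i^\top,\qquad \sigma_i(p)=\|x_i\|^2_{N(p)^{-1}}.$$

The map $M\mapsto\operatorname{tr}(M(M+I/T)^{-1})$ is monotone in the semidefinite order, and $\pi_t\le1$. Definition 1 therefore gives $\sum_ip_i\sigma_i(p)\le D$ whenever $p$ has total mass at most $1$.

Let $p^{(1)}$ be uniform, and set $p_i^{(j+1)}=p_i^{(j)}\sigma_i(p^{(j)})/D$. By induction, every $p^{(j)}$ has mass at most $1$. Let $n=\lceil\log_2K\rceil$, and let $\bar p$ be the average of $p^{(1)},\dots,p^{(n)}$.

For $x_i\ne0$, the function $1/\sigma_i(p)=\min\{z^\top N(p)z:\langle z,x_i\rangle=1\}$ is concave in $p$. By concavity and AM–GM,

$$\frac1{\sigma_i(\bar p)}\ge\prod_{j=1}^n\sigma_i(p^{(j)})^{-1/n}=\frac1D\left(\frac{p_i^{(1)}}{p_i^{(n+1)}}\right)^{1/n}\ge\frac{K^{-1/n}}{D}\ge\frac1{2D}.$$

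Rescaling $\bar p$ to have mass $1$ can only decrease each $\sigma_i$, and we take the result as $p_t$. Each iteration costs $O(Kd^2+d^3)$. ∎

### A.2 Proof of Lemma 7

Fix a block $J$, a round $s\in J$ and a position in the menu. Condition on the history up to and including $A_s$. This determines $w_s$ and the corresponding vector $x\in X_s$. If $w_s=0$ there is nothing to prove. Otherwise, write $r=r(J)$ and $v_j=B_{s,j}^\top x$.

Since $y_ja_j-P_j\theta=\varepsilon_ja_j-\theta/T$, equation (2) gives

$$f(\theta)=\sum_{j=s}^{r-1}\varepsilon_j\langle a_j,C_jv_j\rangle-\frac1T\sum_{j=s}^{r-1}\langle\theta,C_jv_j\rangle .$$

By Cauchy–Schwarz and (11), the second term has absolute value at most $w_s$.

In the first term, each coefficient $\alpha_j=\langle a_j,C_jv_j\rangle$ is determined before $\varepsilon_j$ is drawn. By (11), $\sum_j\alpha_j^2\le w_s^2$ on every outcome. For each real $\zeta$, the process $\exp\big(\zeta\sum_j\alpha_j\varepsilon_j-\frac{\zeta^2}2\sum_j\alpha_j^2\big)$ is a supermartingale. Hence

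$$\mathbb E\exp\Big(\zeta\sum_j\alpha_j\varepsilon_j\Big)\le e^{\zeta^2w_s^2/2}.$$

So the first term exceeds $2\sqrt\Lambda\,w_s$ in absolute value with probability at most $2e^{-2\Lambda}$.

There are at most $KT(L+1)\le KT^2$ tests, and $2KT^2e^{-2\Lambda}=2\delta^2/K\le\delta$. Since $1+2\sqrt\Lambda\le\tau$, a union bound completes the proof. ∎

### A.3 Proof of Lemma 8

Assume the conclusions of Lemma 7 and Lemma 12, which hold together with probability at least $1-2\delta$.

**The effect of one patch.** Suppose a test $f(m)=\langle x,Z_{s,r}(m)\rangle$ of width $w=w_s$ is patched. Just before the patch, write

$$F(m)=\min F+\|m-\hat m\|_H^2 .$$

Here $H\succeq V_r$, because $F$ already contains the terms added in step 3 of all rounds before $r$.

By (3), the gradient of $f$ is $z=(B_{s,r}-I)^\top x$. By (11), $\|B_{s,r}^\top x\|_{C_r}\le w$. Also $\|x\|_{C_r}\le\|x\|_{C_s}\le w$, and so $\|z\|_{C_r}\le2w$. With $\mu=\eta/(4w^2)$, it follows that $\mu\|z\|^2_{H^{-1}}\le1$. Minimizing the patched quadratic gives

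$$\min(F+\mu f^2)-\min F=\frac{\mu f(\hat m)^2}{1+\mu\|z\|^2_{H^{-1}}}\ge\frac{\mu(2\tau w)^2}{2}=\frac{\eta\tau^2}{2}.$$

In contrast, by Lemma 7 the patch raises $F(\theta)$ by at most $\mu\tau^2w^2=\eta\tau^2/4$.

**The number of patches.** By Lemma 12, the terms of $F$ other than patches contribute at most $\lambda+5\lambda=6\lambda$ to $F(\theta)$. Adding those terms never decreases $\min F$. Hence, at any moment when $n$ patches have been made,

$$\frac{n\eta\tau^2}{2}\le\min F\le F(\theta)\le6\lambda+\frac{n\eta\tau^2}{4}.$$

Thus $n\eta\tau^2/4\le6\lambda$ and $F(\theta)\le12\lambda$ throughout. Since $\eta\tau^2=9\sqrt{D\Lambda}\ge9$, we get $n\le8\lambda/3<3\lambda$. This proves the first claim.

**Movement.** Let $F_r$ be the function minimized by $m_r$, and let $\Phi_r=F_r(m_r)\in[0,12\lambda]$. Only squares are ever added to $F$, so $F_{r'}\ge F_r$ pointwise for $r'\ge r$. Therefore

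$$\Phi_{r'}\ge F_r(m_{r'})\ge\Phi_r+\|m_{r'}-m_r\|^2_{V_r}.\tag{12}$$

Summing (12) over consecutive times and using $V_r\succeq\lambda I$ proves the second claim.

For the blocks $J$ of one level below $L$, the intervals $[r(J),r(J^+))$ are pairwise disjoint, since each is either empty or the second half of $J^+$. As $\Phi_r$ is nondecreasing, summing (12) over these intervals proves the third claim for that level. For level $L$, we have $\|\theta-m_{T+1}\|^2_{V_{T+1}}\le F_{T+1}(\theta)\le12\lambda$. ∎

### A.4 Proof of Lemma 9

Fix a block $J$. Set $h_{\min J}=0$, and for $t\in J$ define

$$v_t=h_t+c_tx_t^\star,\qquad h_{t+1}=(I-P_tC_t)v_t .$$

Then $h_{r(J)}=q_J$, and $v_t$ is determined before $a_t$ is drawn. Let

$$Y_t=\|C_tv_t\|^2_{P_t},\qquad \bar Y_t=\mathbb E_tY_t=\|C_tv_t\|^2_{\mathbb E_tP_t}.$$

**One step.** Expanding $\|h_t\|^2_{C_t}=\|v_t-c_tx_t^\star\|^2_{C_t}$ and using the last inequality in (4),

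$$\|v_t\|^2_{C_t}-\|h_t\|^2_{C_t}\le2c_t\langle x_t^\star,C_tv_t\rangle\le4c_t\sqrt{D\bar Y_t}\le8Dc_t^2+\bar Y_t/2 .$$

Together with (10), this gives

$$\|h_{t+1}\|^2_{C_{t+1}}\le\|h_t\|^2_{C_t}+8Dc_t^2+\big(\bar Y_t/2-Y_t\big).\tag{13}$$

**Concentration at a fixed scale.** Fix $b>0$ and let $R=16Db$. Define

$$Y_t'=Y_t\,\mathbf 1\{\|v_t\|^2_{C_t}\le4R\},\qquad \bar Y_t'=\mathbb E_tY_t' .$$

Since $Y_t\le2\|C_tv_t\|^2\le2(\eta/\lambda)\|v_t\|^2_{C_t}$, we have $0\le Y_t'\le8R\eta/\lambda$. By Lemma 11(a), with probability at least $1-\delta/T^4$, for all $t\in J$,

$$\sum_{j\in J,\;j\le t}\big(\bar Y_j'/2-Y_j'\big)\le\frac{8R\eta}{\lambda}\log\frac{T^4}{\delta}\le\frac{32R\,\eta\log(T/\delta)}{\lambda}\le\frac R2.\tag{14}$$

The last step uses $\eta\log(T/\delta)\le\sqrt D\log(T/\delta)\le\Gamma=\lambda/64$.

Suppose that (14) holds and that $\sum_{t\in J}c_t^2\le b$. We show by induction that $\|h_t\|^2_{C_t}\le R$ for $\min J\le t\le r(J)$. This is clear for $t=\min J$. If it holds up to some $t\in J$, then for all $j\in J$ with $j\le t$,

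$$\|v_j\|_{C_j}\le\sqrt R+c_j\le\sqrt R+\sqrt b\le2\sqrt R .$$

For these $j$ we therefore have $Y_j'=Y_j$ and $\bar Y_j'=\bar Y_j$. Summing (13) and applying (14) gives $\|h_{t+1}\|^2_{C_{t+1}}\le8Db+R/2=R$. This completes the induction, and shows that $\|q_J\|^2_{C_{r(J)}}\le16Db$.

**Union bound.** Use the scales $b=2^i/T$ for $i=0,\dots,\lceil\log_2(4T^2)\rceil$. There are at most $T^2$ scales and at most $T^2$ blocks. So (14) holds for all of them with probability at least $1-\delta$.

For each block $J$, take the smallest scale $b\ge\sum_{t\in J}c_t^2$. It exists because the sum is at most $4T$, and it satisfies $b\le2\sum_{t\in J}c_t^2+1/T$. The lemma follows. ∎

## Appendix B. Missing proof of Section 4

**Proof of Theorem 10.** Identify each point $z$ with its feature vector $k(z,\cdot)$, and let $\theta$ be the reward function. The regret analysis of Theorem 5 holds verbatim in a Hilbert space. Every operator in it is a multiple of the identity plus an operator of finite rank. Traces are taken only of finite-rank operators, and determinants only of the identity plus such an operator.

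All vectors computed by the algorithm lie in the span of the actions offered so far, which has dimension at most $KT$. An orthonormal basis of this span can be maintained from kernel evaluations by Gram–Schmidt. The number of patches is $O(\Gamma)$, which is polynomial for the choices below. Hence the running time is polynomial.

It remains to find admissible pairs. Let $p$ be a finitely supported distribution on feature vectors, and let $M=\mathbb E_{a\sim p}\,aa^\top$. We claim that for every integer $n\ge1$,

$$\log\det(I+nM)\le3\gamma_n.\tag{15}$$

Draw $\phi_1,\dots,\phi_n$ independently from $p$, and let $U_i=I+\sum_{j<i}\phi_j\phi_j^\top$. Use $\log(1+u)\ge u\log2$ on $[0,1]$, followed by the operator convexity of the inverse:

$$2\gamma_n\ge\mathbb E\sum_{i=1}^n\log\big(1+\|\phi_i\|^2_{U_i^{-1}}\big)\ge\log2\sum_{i=1}^n\mathbb E\operatorname{tr}(U_i^{-1}M)\ge\log2\sum_{i=1}^n\operatorname{tr}\big((I+(i-1)M)^{-1}M\big).$$

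Each eigenvalue $\nu$ of $M$ satisfies $\frac{\nu}{1+(i-1)\nu}\ge\log\frac{1+i\nu}{1+(i-1)\nu}$. So the last sum is at least $\log\det(I+nM)$. Since $2/\log2<3$, this proves (15).

We also have $\operatorname{tr}(M(M+I/T)^{-1})\le\log\det(I+TM)\le3\gamma_T$. When $p$ is supported on one menu, this trace is at most $K$ as well. Hence

$$D=\min\{K,\,1+3\gamma_T\},\qquad \Gamma=(1+3\gamma_T)\log(T/\delta)$$

is admissible, and Theorem 5 gives the first bound.

For the second bound, suppose $\gamma_n\le c_0n^\alpha$ for all $n$, with $c_0\ge1$. Take

$$D=3c_0T^\alpha,\qquad \Gamma=6c_0\,T^{\alpha/(1+\alpha)}\log(T/\delta).$$

Then $\Gamma\ge\sqrt D\log(T/\delta)$, because $\alpha/2\le\alpha/(1+\alpha)$. Moreover $\lceil T/\Gamma\rceil\le2T^{1/(1+\alpha)}$, so (15) gives

$$\log\det(I+TM/\Gamma)\le3c_0\big(2T^{1/(1+\alpha)}\big)^\alpha\le\Gamma .$$

The pair is therefore admissible, and Theorem 5 gives the second bound. ∎

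## Appendix C. Useful lemmas

Both lemmas are standard. We include proofs to fix the constants.

**Lemma 11.** *Let $Y_t\in[0,b]$ be measurable with respect to $\mathcal F_{t+1}$, for a filtration $(\mathcal F_t)$, and let $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$. For any $\delta'\in(0,1)$, each of the following holds with probability at least $1-\delta'$, simultaneously for all $n$:*

$$\text{(a)}\quad\sum_{t\le n}(\bar Y_t/2-Y_t)\le b\log(1/\delta'),\qquad\qquad\text{(b)}\quad\sum_{t\le n}(Y_t-2\bar Y_t)\le b\log(1/\delta').$$

**Proof.** On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence each of the two sums, divided by $b$ and exponentiated, is a nonnegative supermartingale starting at $1$. Apply Ville's inequality. ∎

**Lemma 12.** *With probability at least $1-\delta$, the ridge predictions in Algorithm 1 satisfy $\sum_{t=1}^T(\hat y_t-\langle a_t,\theta\rangle)^2\le5\lambda$.*

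**Proof.** Let $s_t=-\lambda\theta+\sum_{j<t}\varepsilon_ja_j$ and $u_t=\|a_t\|^2_{V_t^{-1}}\le1$. The prediction error is

$$\xi_t=\hat y_t-\langle a_t,\theta\rangle=\langle a_t,V_t^{-1}s_t\rangle .$$

The Sherman–Morrison formula gives

$$\|s_{t+1}\|^2_{V_{t+1}^{-1}}=\|s_t\|^2_{V_t^{-1}}+G_t-\frac{\xi_t^2}{1+u_t},\qquad\text{where}\quad G_t=\frac{2\xi_t\varepsilon_t+u_t\varepsilon_t^2}{1+u_t}.$$

Put $S=\sum_t\xi_t^2/(1+u_t)$. Since $\|s_1\|^2_{V_1^{-1}}\le\lambda$, summing gives $S\le\lambda+\sum_tG_t$.

Let $\varepsilon$ be $1$-sub-Gaussian and let $g$ be an independent standard normal variable. For $\mu\in\mathbb R$ and $\sigma^2<1$,

$$\mathbb E\,e^{\mu\varepsilon+\sigma^2\varepsilon^2/2}=\mathbb E\,e^{(\mu+\sigma g)\varepsilon}\le\mathbb E\,e^{(\mu+\sigma g)^2/2}=\frac1{\sqrt{1-\sigma^2}}\exp\frac{\mu^2}{2(1-\sigma^2)}.$$

Take $\mu=\frac{\xi_t}{2(1+u_t)}$ and $\sigma^2=\frac{u_t}{2(1+u_t)}$, so that $1-\sigma^2\ge1/(1+u_t)$. Conditionally on the history up to and including $a_t$, this gives

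$$\mathbb E\,e^{G_t/4}\le\sqrt{1+u_t}\;\exp\frac{\xi_t^2}{8(1+u_t)}.$$

Apply Markov's inequality to the resulting supermartingale, and use (6). With probability at least $1-\delta$,

$$\sum_tG_t\le2\Gamma+S/2+4\log(1/\delta)\le6\Gamma+S/2 .$$

On this event $S\le2\lambda+12\Gamma$. Hence $\sum_t\xi_t^2\le2S\le4\lambda+24\Gamma\le5\lambda$. ∎
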